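# The Cost of an Unknown Operator Norm in Deterministic Parallel Primal-Dual Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive primal-dual methods solve bilinear saddle-point problems without computing $\|A\|$. This paper asks how many matrix-vector products are lost by not knowing it. A round consists of one product with $A$ and one with $A^T$, done in parallel. The target is a primal-dual gap of at most $\|A\|\,\|u\|^2/(2M)$ against every comparison point $u$, which takes $M+O(1)$ rounds when the norm is known. Suppose that only a lower bound within a factor $\kappa$ of the norm is given. For deterministic methods in exact arithmetic and unrestricted dimension, we show that the worst-case number of additional rounds is $\Theta(\log\log\kappa/\log\log\log\kappa)$, up to an additive $O(\log M)$. We also give a simple method, with one pair of proximal steps per round, that loses at most $\log_2\log_2\kappa+3\ln M+O(1)$ rounds. Thus the optimal leading constant is attained without the norm.

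**AMS subject classifications:** 49K35, 65K10, 90C25, 90C60

**Key words:** Primal-dual method, parallel, adaptive step size, operator norm, oracle complexity.

## 1. Introduction

We consider the saddle-point problem

$$\min_{x\in X}\max_{y\in Y}\ g(x)+y^TAx-f^*(y),\tag{1.1}$$

where $X$ and $Y$ are closed convex subsets of Euclidean spaces. For $u=(x,y)$, let $\theta(u)=g(x)+f^*(y)$ on $X\times Y$ and $\theta(u)=+\infty$ elsewhere. We assume that $\theta$ is proper, closed and convex. The operator $Su=(A^Ty,-Ax)$ is skew-symmetric, with norm $L=\|A\|$. For $\bar u,u\in\operatorname{dom}\theta$, the primal-dual gap of $\bar u$ against $u$ is

$$G(\bar u,u)=\theta(\bar u)-\theta(u)+\bar u^TSu .$$

The usual ergodic estimates for methods started at the origin are bounds on the *gap constant*

$$C(\bar u)=\inf\Big\{C\ge0:\ G(\bar u,u)\le \tfrac C2\|u\|^2\ \text{ for all }u\in\operatorname{dom}\theta\Big\}.\tag{1.2}$$

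Work is measured in *rounds*. A round is one product with $S$, that is, one product with $A$ and one with $A^T$ carried out simultaneously. Any other starting point can be moved to the origin at the cost of one round.

Existing methods treat the norm $L$ in several ways.

- The method of Chambolle and Pock [5] takes steps $\tau=\sigma<1/L$ and gives $C(\bar u)\le 1/(\tau N)$ after $N$ iterations. The two products in an iteration are sequential. Relaxed versions are analyzed in [6,9], and the order $L/N$ is optimal [14,15].
- Backtracking and line search remove the need for $L$ in [8,11,13].
- The methods of Lan and Li [10] and of Chang, Deng and Yang [7] estimate the norm from past iterates and keep the $O(1/N)$ rate. On sets of radii $D_X$ and $D_Y$, the gap bound of [10, Corollary 2.4] is about $12LD_XD_Y/N$, once its parameters are optimized and its local estimates are replaced by $L$.
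- Zhang [17] computes the primal and dual predictors in parallel, with arbitrary $\tau,\sigma>0$, and corrects them with a step of length $\alpha$. Subject to safeguards, the product $\tau\sigma$ is then multiplied by $\alpha/(1-\alpha)$.

Zhang's method has a useful feature. A predictor computed with far too large a step still carries a gap bound, and the same computation improves the estimate of $L$. Learning the norm and solving the problem can therefore share their products. This raises a question that an $O(1/N)$ estimate does not answer: *how many rounds are lost, in the worst case, because $L$ is unknown?*

To make the question precise, give a deterministic method full knowledge of $\theta$ and a number $\ell_0$ with $0<\ell_0\le L$. Any nonzero product supplies such a number. The method sees $A$ only through rounds, and all other computation is free and exact. Let $N^*(M,\kappa)$ be the least number of rounds in which some such method guarantees $C(\bar u)\le L/M$ for all problems, in all dimensions, with $\ell_0\le L\le\kappa\ell_0$. The case $\kappa=1$ is that of a known norm. Throughout, $\log$ has base 2, and

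$$F(\kappa)=\frac{\log\log\kappa}{\log\log\log\kappa},\qquad \kappa\ge2^{16}.$$

The contributions are the following.

- For integers $M\ge16$ and for $\kappa\ge2^{16}$, we prove, with an absolute constant $c_0$,
$$M+\tfrac14F(\kappa)-6\log M\ \le\ N^*(M,\kappa)\ \le\ M+c_0F(\kappa)+3\ln M.\tag{1.3}$$
For comparison, $M-14\le N^*(M,1)\le M-1$. The cost of the unknown norm is thus additive and unbounded in $\kappa$, and it grows more slowly than $\log\log\kappa$.
- A simple algorithm, which stores a fixed number of vectors and needs neither $\kappa$ nor $M$, uses at most $M+3\ln M+\log\log\kappa+O(1)$ rounds. For fixed $\kappa$ it gives $C(\bar u)\le(1+o(1))L/N$ after $N$ rounds. On bounded sets, with $x$ and $y$ rescaled to have equal radii, the duality gap is at most $(1+o(1))LD_XD_Y/N$. We know of no earlier norm-free method with this constant.

Related costs have been studied for other problems. An additive calibration cost of order $\log\kappa$ appears in parameter-free smooth minimization; see [16] for a recent account. Carmon and Hinder [3,4] use bisection on a logarithmic scale and prove doubly logarithmic lower bounds for an unknown distance in stochastic optimization. The function $F$ also governs predecessor search, where Beame and Fich [2] improved a doubly logarithmic bound. Our proofs do not rely on these results.

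Section 2 presents the simple algorithm and Section 3 analyzes it. Section 4 proves (1.3), and Section 5 lists what remains open.

## 2. The parallel leapfrog algorithm

For $\lambda>0$, define

$$d_\lambda=\arg\min_u\big\{\theta(u)+\tfrac\lambda2\|u\|^2\big\}.$$

If some $d_\lambda=0$, then the origin minimizes $\theta$ and $C(0)=0$. We exclude this trivial case.

The algorithm keeps a lower bound $\ell\le L$, a point $\hat u$ and a number $U\ge C(\hat u)$. They are updated by the following operation, which costs one round.

**Probe at $\lambda$.** Compute $\rho=\|Sd_\lambda\|/\|d_\lambda\|$ and set $\ell\leftarrow\max\{\ell,\rho\}$. If $\lambda+\rho^2/\lambda<U$, set $U\leftarrow\lambda+\rho^2/\lambda$ and $\hat u\leftarrow d_\lambda$.

**Algorithm 2.1.**

1. *Search.* Set $\ell=\ell_0$ and $U=\infty$. Probe at $\lambda=\ell$ repeatedly until $U\le4\ell$.

2. *Iteration.* Set $z=m=\eta=0$ and $k=0$. Repeat the following.

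   (a) Set $\gamma=e^{-2/(k+1)}/\ell$ and $\delta=\eta/\gamma$.

   (b) Compute the predictor
   $$\tilde u=\arg\min_u\Big\{\theta(u)+u^TSm+\frac1{2\gamma}\|u-z+\delta\|^2\Big\}.\tag{2.1}$$

   (c) Set $\delta^+=\tilde u-m$ and spend one round on $S\delta^+$.

   (d) If $\gamma\|S\delta^+\|\le\|\delta^+\|$, *accept*. Perform, in this order,
   $$m\leftarrow m+\delta+\delta^+,\quad \eta\leftarrow\gamma\delta^+,\quad z\leftarrow m-S\eta,\quad k\leftarrow k+1,$$
   and record $\gamma_k=\gamma$ and $\tilde u^k=\tilde u$.

   (e) Otherwise *reject*. Set $\ell\leftarrow\|S\delta^+\|/\|\delta^+\|$, $m\leftarrow z$ and $\eta\leftarrow0$, and spend one round on $Sm$.

3. *Output, at any time.* Let $W=\sum_{i\le k}\gamma_i$. If $WU>1$, return $W^{-1}\sum_{i\le k}\gamma_i\tilde u^i$. Otherwise return $\hat u$.

In (d), the vectors $Sm$ and $S\eta$ are updated by linearity. An accepted step therefore costs one round, and a rejected step costs two. Problem (2.1) splits into independent proximal steps in $x$ and $y$.

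The search comes from the tuning rule of [17]. At the origin, with $\tau=\sigma=1/\lambda$, the predictor of [17] is $d_\lambda$ and the correction length is $\alpha=(1+\rho^2/\lambda^2)^{-1}$. Multiplying $\tau\sigma$ by $\alpha/(1-\alpha)$ replaces $\lambda$ by $\rho$. The number $\lambda+\rho^2/\lambda$ equals $1/(\alpha\tau)$.

When $\eta=0$, (2.1) is the parallel predictor of [17]. For constant $\gamma$, the points $m-\delta$ and $m+\delta$ are consecutive terms of the recursion

$$0\in\frac{u_{k+1}-u_{k-1}}{2\gamma}+Su_k+\partial\theta\Big(\frac{u_{k+1}+u_{k-1}}2\Big).$$

This is the Crank–Nicolson leapfrog scheme, a parallel counterpart of the fully over-relaxed method in [6]. Lemma 3.3 below adapts its classical energy argument; see [12]. A safety factor tending to one is also used, as a heuristic, in [1]. The factor in (a) is chosen so that the larger steps taken before a rejection compensate for the two rounds it costs.

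## 3. Convergence analysis

**Lemma 3.1.** *The value $\theta(d_\lambda)$ is nondecreasing in $\lambda$. If $\theta(\bar u)\le\theta(d_\lambda)$ and $\|S\bar u\|\le\rho\|d_\lambda\|$, then $C(\bar u)\le\lambda+\rho^2/\lambda$.*

*Proof.* For $\lambda<\mu$, minimality gives

$$\frac{\theta(d_\lambda)-\theta(d_\mu)}\lambda\le\frac{\|d_\mu\|^2-\|d_\lambda\|^2}2\le\frac{\theta(d_\lambda)-\theta(d_\mu)}\mu .$$

Hence $\theta(d_\lambda)\le\theta(d_\mu)$. Minimality of $d_\lambda$ and Young's inequality also give

$$G(\bar u,u)\le\frac\lambda2\|u\|^2-\frac\lambda2\|d_\lambda\|^2+\rho\|d_\lambda\|\|u\|\le\frac12\Big(\lambda+\frac{\rho^2}\lambda\Big)\|u\|^2.\qquad\square$$

Thus every probe preserves $\ell\le L$ and $C(\hat u)\le U$. We measure the progress of the search by

$$H=\log(U/\ell),$$

which never increases.

**Lemma 3.2.** *Let $\ell_0\le L\le\kappa\ell_0$. After the first probe, $H\le1+\log\kappa$. Each further probe at $\lambda=\ell$ replaces $H$ by a number $H'$ with $H'-1\le(H-1)/2$.*

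*Proof.* Let $\ell',U'$ be the values after a probe at $\ell$. Since $\ell\le\ell'$ and $\rho\le\ell'$, we have $U'\le2\ell'^2/\ell$. For the first probe this gives $U'/\ell'\le2\kappa$. For later probes, multiplying by $U'\le U$ gives $(U'/\ell')^2\le2U/\ell$. $\square$

**Lemma 3.3.** *At any time in Step 2,*

$$2\sum_{i\le k}\gamma_iG(\tilde u^i,u)\le\|u\|^2\qquad\text{for all }u\in\operatorname{dom}\theta.$$

*Consequently, the output satisfies $C(\bar u)\le\min\{U,1/W\}$.*

*Proof.* The relation $z=m-S\eta$ always holds. Consider an accepted step, and let $z^+=\tilde u+\delta-\gamma S\delta^+$ be the new value of $z$. The optimality condition of (2.1) is

$$\gamma^{-1}(z-\delta-\tilde u)-Sm\in\partial\theta(\tilde u).$$

Its left side equals $\gamma^{-1}(z-z^+)-S\tilde u$. Since $(\tilde u-u)^TS\tilde u=\tilde u^TSu$, it follows that

$$\begin{aligned}2\gamma G(\tilde u,u)&\le2(z-z^+)^T(\tilde u-u)\\&=\|z-u\|^2-\|z^+-u\|^2-\|z-\tilde u\|^2+\|z^+-\tilde u\|^2.\end{aligned}$$

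Here $z-\tilde u=-\delta^+-\gamma S\delta$ and $z^+-\tilde u=\delta-\gamma S\delta^+$. When the last two squares are expanded, their cross terms cancel by skew-symmetry. Writing $q_\gamma(\eta)=\gamma^{-2}\|\eta\|^2-\|S\eta\|^2$ and $\eta^+=\gamma\delta^+$, we obtain

$$2\gamma G(\tilde u,u)+\|z^+-u\|^2+q_\gamma(\eta^+)\le\|z-u\|^2+q_\gamma(\eta).\tag{3.1}$$

We claim that, with $\gamma$ denoting the step size to be tried next,

$$2\sum_{i\le k}\gamma_iG(\tilde u^i,u)+\|z-u\|^2+\max\{0,q_\gamma(\eta)\}\le\|u\|^2.\tag{3.2}$$

This holds initially. After an acceptance, $q_\gamma(\eta^+)\ge0$ by the test in (d). The next step size is larger, which can only decrease $q_\gamma(\eta^+)$, so (3.1) preserves (3.2). A rejection leaves $z$ unchanged and sets $\eta=0$, so it also preserves (3.2).

The last assertion follows from the convexity of $G(\cdot,u)$. $\square$

**Theorem 3.1.** *Let $\ell_0\le L\le\kappa\ell_0$ with $\kappa\ge2$. Step 1 of Algorithm 2.1 takes at most $1+\lceil\log\log\kappa\rceil$ rounds. After $N\ge12$ rounds of Step 2, the output satisfies*

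$$C(\bar u)\le\frac{L}{N-3\ln N-4}.\tag{3.3}$$

*The bound (3.3) remains valid if Step 1 is replaced by any search that ends with $0<\ell\le L$ and $C(\hat u)\le U\le4\ell$.*

*Proof.* Step 1 stops when $H\le2$, so the first assertion follows from Lemma 3.2.

Let $\ell_*$ be the value of $\ell$ at the end of the search. If $L\ge4N\ell_*$, then $U\le L/N$ and (3.3) holds. Assume therefore that $L<4N\ell_*$.

Suppose there have been $K$ acceptances and $R$ rejections, so that $K\le N\le K+2R$. Let the $j$-th rejection occur when the counter equals $k_j$, and let it raise $\ln\ell$ by $\Delta_j$. The failed test and the bound $\ell\le L$ give

$$\Delta_j>\frac2{k_j+1},\qquad\sum_j\Delta_j\le\ln(L/\ell_*)\le\ln(4N).$$

The $i$-th acceptance precedes every rejection with $k_j\ge i$. Since $\ell\le L$ after those rejections,

$$L\gamma_i\ge1+\ln(L\gamma_i)\ge1-\frac2i+\sum_{j:\,k_j\ge i}\Delta_j .$$

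Summing over $i$ yields

$$\begin{aligned}LW&\ge K-2(1+\ln N)+\sum_j(k_j+1)\Delta_j-\sum_j\Delta_j\\&\ge K+2R-2-2\ln N-\ln(4N)\ \ge\ N-3\ln N-4 .\end{aligned}$$

The last expression is positive for $N\ge12$, and Lemma 3.3 gives (3.3). $\square$

**Remark 3.1.** If $L$ is known, omit the search, take $\gamma=1/L$ throughout and return the average. Every step is accepted, and (3.1) gives $C(\bar u)\le L/M$ after $M$ steps. The product in the last step is not needed, so $N^*(M,1)\le M-1$.

## 4. Computational complexity

### 4.1. A faster search

Lemma 3.2 guarantees that a probe roughly halves $H$. To do better, we combine predictors from many scales in a single query.

Given $h\ge1$ and $\lambda_1<\dots<\lambda_P$, put

$$v=\sum_{p=1}^Pa_pd_{\lambda_p},\qquad a_p=\frac{2^{-ph}}{\|d_{\lambda_p}\|},\qquad \bar u_p=\frac{\sum_{q\le p}a_qd_{\lambda_q}}{\sum_{q\le p}a_q}.$$

A *combined probe* takes two rounds. The first computes $Sv$ and sets $\ell\leftarrow\max\{\ell,\|Sv\|\}$. This preserves $\ell\le L$, because $\|v\|\le1$. The second is a probe at $\lambda=2^{(P+1)h}\ell$, with quotient $\rho$.

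**Lemma 4.1.** *After a combined probe, the following hold.*

*(i) If $\rho\le\lambda$, then $H\le(P+1)h+1$.*

*(ii) If $\rho>\lambda$, then for every $p\le P$,*

$$\theta(\bar u_p)\le\theta(d_{\lambda_p}),\qquad\|S\bar u_p\|\le3\cdot2^{-h}L\,\|d_{\lambda_p}\|.\tag{4.1}$$

*Proof.* In case (i) we have $U\le2\lambda$, which gives the bound on $H$.

In case (ii) we have $L\ge\rho>2^{(P+1)h}\|Sv\|$. The first inequality in (4.1) follows from convexity and Lemma 3.1. The terms of $v$ with $q>p$ have total norm at most $2\cdot2^{-(p+1)h}$. Hence

$$\|S\bar u_p\|\le\frac{\|Sv\|+2\cdot2^{-(p+1)h}L}{a_p}\le3\cdot2^{-h}L\|d_{\lambda_p}\|.\qquad\square$$

**Lemma 4.2.** *Let $b\ge4$ be an integer, and suppose that $H$ has a finite value $H_0\ge2b^{b+1}$. There is a procedure that either reaches $H\le4b^{-b}H_0$ within $6b$ rounds, or reaches $H\le4$ within $O(b\log b)$ rounds.*

*Proof.* Set $h=H_0/b^{b+1}\ge2$. Using the present value of $\ell$, fix the grid of points $2^{ih}\ell$, $i\ge0$. Divide it into $b$ classes according to $i\bmod b$.

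At any later time, call a grid point *active* if it lies in $(2^{-h}\ell,U]$ for the current $\ell$ and $U$. The active set can only shrink. Each class contains at most $H/(bh)+2$ active points, and at least one if $H>4bh$.

While $H>4bh$ and some class is unmarked, apply a combined probe to the active points of that class. In case (ii), mark the class. In case (i), the new value of $H$ is at most

$$H/b+3h+1\le2H/b\le H/\sqrt b .$$

Case (i) therefore occurs at most $2b$ times, and case (ii) at most $b$ times. The loop ends within $6b$ rounds. If then $H\le4bh=4b^{-b}H_0$, we are done.

Otherwise every class is marked. By Lemma 3.2, at most $\lceil(b+1)\log b\rceil+1$ probes at $\lambda=\ell$ give $H\le h/2+1\le h$. If $H\le0$, stop. If not, the grid point $\mu\in(2^{-h}\ell,\ell]$ is active, and so it was active when its class was marked. Let $\bar u$ be the corresponding point in (4.1). Spend one round on $\rho=\|S\bar u\|/\|d_\mu\|$, and set

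$$\ell'=\max\{\ell,2^h\rho/3\},\qquad U'=\min\{U,\mu+\rho^2/\mu\}.$$

By (4.1), $\ell'\le L$. By Lemma 3.1, either $\hat u$ or $\bar u$ has gap constant at most $U'$, and we keep that point.

If $\ell'\ge U$, the new $H$ is at most zero. Otherwise $\ell'<U\le2^h\ell$, and

$$U'\le\ell+\frac{9\cdot2^{-2h}\ell'^2}{2^{-h}\ell}\le10\,\ell'.$$

In both cases the new $H$ is at most 4. $\square$

**Theorem 4.1.** *There is a deterministic search, not using $\kappa$, that ends with $\ell_0\le\ell\le L$ and $C(\hat u)\le U\le4\ell$ after $O(F(\kappa))$ rounds, whenever $\ell_0\le L\le\kappa\ell_0$ and $\kappa\ge2^{16}$.*

*Proof.* Probe at $\ell_0$, obtaining $H=H_1\le1+\log\kappa$. Stop if $H_1\le2$. Otherwise set $T=\max\{16,\log H_1\}$ and $b=\lceil\sqrt T\rceil$, and apply Lemma 4.2 as long as $H\ge2b^{b+1}$.

The first alternative of that lemma divides $H$ by at least $b^b/4\ge b^{b/2}$. It thus occurs at most $1+2T/(b\log b)$ times, at a total cost of at most $6b+12T/\log b$ rounds. The second alternative occurs at most once. When $H<2b^{b+1}$, a further $O(b\log b)$ probes at $\lambda=\ell$ give $H\le2$.

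The total is $O(T/\log T+\sqrt T\log T)=O(F(\kappa))$. $\square$

### 4.2. A lower bound

Fix integers $0\le n\le N$. We construct a problem on which the first $n$ of $N$ rounds are wasted. The remaining rounds are answered by a chain of the kind used in [14,15].

Put $B=200(N+14)$. If $n\ge1$, let $b=\lceil16n^2\log B\rceil$ and $J=b^n$. If $n=0$, let $J=1$. Define

$$c_i=B^i,\qquad R_i=16B^{-2i},\qquad L_i=B^{3i}.$$

The primal variable is $x=(x',x'')\in\mathbb R^J\times\mathbb R^{2N+3}$. The dual variable is $y=(y_0,\dots,y_{J-1},y'')$, with every block in $\mathbb R^{2N+3}$. Vectors in a block are identified with their extensions by zero. Let

$$\begin{gathered}X=\{x:\ |x'_i|\le R_i\ (1\le i\le J),\ \|x''\|\le1\},\\ Y=\{y:\ \|y_i\|\le R_i\ (0\le i<J),\ \|y''\|\le1\},\\ g(x)=-\sum_{i=1}^Jc_ix'_i,\qquad f^*=0.\end{gathered}\tag{4.2}$$

The first $n$ rounds are answered as follows. Start from $A_0=0$, $V_0=\{0\}$ and $I_0=\{1,\dots,J\}$. Let $(x^t,y^t)$ be the query in round $t\le n$.

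1. Choose a unit vector $v_t\in\mathbb R^J$, orthogonal to $V_{t-1}$, such that $(x^t)'\in V_t:=V_{t-1}+\mathbb Rv_t$.
2. Split $I_{t-1}$ into $b$ equal intervals and select one of them, $I_t=\{i_t+1,\dots,i_t+b^{n-t}\}$. Set $\beta_t=L_{i_t}$.
3. Choose a unit vector $w_t$ in the block $y_{i_t}$, orthogonal to $w_1,\dots,w_{t-1}$ and to $y^1,\dots,y^t$.
4. Answer using $A_t=A_{t-1}+\beta_tw_tv_t^T$.

At the end $I_n=\{k\}$ for some $k$. All $i_t<k$, so $\|A_n\|\le L_{k-1}$.

**Lemma 4.3.** *The intervals can be selected, each in its own round, so that*

$$\Big(\sum_{i\le k}c_ix_i\Big)^2\le4c_k^2\Big(\sum_{i>k}x_i^2+\frac{\|A_nx\|^2}{L_k^2}\Big)\qquad\text{for all }x\in V_n.\tag{4.3}$$

*Proof.* The case $n=0$ is trivial. For $n\ge1$, define positive definite quadratic forms on $\mathbb R^J$ by

$$\begin{aligned}Q_j^t(x)&=\sum_i\min\{1,B^{i-j}\}x_i^2+\|A_tx\|^2/L_j^2,\\ P_j^t(x)&=\sum_i\min\{1,B^{i-j-1}\}x_i^2+\|A_tx\|^2/L_j^2 .\end{aligned}$$

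In round $t$, let $D_j$ and $E_j$ be the minima of $Q_j^{t-1}$ and $P_j^{t-1}$ over $v_t+V_{t-1}$. Since $Q_j^{t-1}\ge P_j^{t-1}\ge Q_{j+1}^{t-1}$ and $A_{t-1}v_t=0$,

$$1\ge D_j\ge E_j\ge D_{j+1}>0.$$

Put $h=b^{n-t}$ and $\varepsilon=B^{-6h}/(2n)$. Call an index $j\in I_{t-1}$ *lost* in round $t$ if

$$D_j>\varepsilon\quad\text{and}\quad D_j>2^{1/n}D_{j+1}.$$

By the monotonicity of $D_j$, the number of such indices is at most

$$1+n\log(1/\varepsilon)\le8nh\log B\le|I_{t-1}|/(2n).$$

Select as $I_t$ an interval containing the fewest indices lost in rounds $1,\dots,t$. By induction, the lost fraction of $I_t$ is at most $t/(2n)$. Hence the final index $k$ is never lost.

In round $t$ we therefore have $D_k\le2^{1/n}E_k$ or $D_k\le\varepsilon$. Since $k\in I_t$, we have $L_k/\beta_t\le B^{3h}$, and so $\varepsilon\le(2^{1/n}-1)\beta_t^2/L_k^2$. In either case,

$$D_k+\beta_t^2/L_k^2\le2^{1/n}\big(E_k+\beta_t^2/L_k^2\big).\tag{4.4}$$

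On $v_t+V_{t-1}$ we have $\|A_nx\|^2=\|A_{t-1}x\|^2+\beta_t^2$. The two sums in (4.4) are thus the squared distances from $v_t$ to $V_{t-1}$ in the forms $Q_k^n$ and $P_k^n$. Their products over $t$ are the Gram determinants of $v_1,\dots,v_n$ in these forms. By (4.4), the ratio of the determinants is at most 2.

All eigenvalues of $Q_k^n$ relative to $P_k^n$ on $V_n$ are at least 1, so each is at most 2. That is, $Q_k^n\le2P_k^n$ on $V_n$.

Let $\Sigma=\sum_{i\le k}B^{i-k}x_i^2$, and let $\Gamma$ be the bracket on the right of (4.3). We have shown that $\Sigma+\Gamma\le2(\Sigma/B+\Gamma)$, which implies $\Sigma\le2\Gamma$. By the Cauchy–Schwarz inequality, the left side of (4.3) is at most $2c_k^2\Sigma\le4c_k^2\Gamma$. $\square$

**Theorem 4.2.** *For the data (4.2) and every deterministic method with $N$ rounds, there is a matrix $A$ with $1\le\|A\|\le B^{3J}$ for which the output $\bar u\in X\times Y$ satisfies*

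$$C(\bar u)\ge\frac{\|A\|}{N-n+14}.$$

*If $n=0$, then $\|A\|$ does not depend on the method.*

*Proof.* Answer the first $n$ rounds as in Lemma 4.3. Write $c=c_k$ and $\bar c=\sum_{i\le k}c_ie_i$, where $e_i$ are the coordinate vectors of $\mathbb R^J$.

By (4.3), on $V_n$ the number $\bar c^Tx$ is a linear functional of $\big((x_i)_{i>k},A_nx/L_k\big)$ with norm at most $2c$. Hence there are $\zeta\in\mathbb R^J$, supported on $i>k$, and $\psi\in\operatorname{range}A_n$ such that

$$\|\zeta\|\le2c,\qquad\|\psi\|\le2c/L_k,\qquad a:=\bar c-\zeta-A_n^T\psi\ \perp\ V_n .$$

Since $\|A_n^T\psi\|\le2c/B^3$, we have

$$|a_k-c|\le2c/B^3,\qquad c/2\le\|a\|\le\sqrt6\,c.\tag{4.5}$$

*The remaining rounds.* Let $K=\lceil(N-n+1)/2\rceil$ and $p_0=a/\|a\|$. We choose an orthonormal list $q_1,p_1,\dots,q_K,p_K$, with the $q_i$ in the block $y''$ and the $p_i$ in the block $x''$, and set

$$A=A_n+\frac{L_k}2\sum_{i=1}^Kq_i(p_{i-1}-p_i)^T.\tag{4.6}$$

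The $j$-th member of the list is chosen after the query of round $n+j$, orthogonally to all queries so far. The members left after round $N$ include $p_K$. They are chosen orthogonally to all queries and to the output. The blocks are large enough for these choices.

The sum in (4.6) couples only neighbors in the sequence $p_0,q_1,p_1,\dots$. The answer in round $n+j$ therefore involves only vectors already chosen. A query in a round $t\le n$ is orthogonal to this whole sequence, and to $v_s$ and $w_s$ for $s>t$. Thus all answers agree with $A$.

The two terms of (4.6) have orthogonal ranges and orthogonal row spaces. The norm of the second lies in $[L_k/2,L_k]$, and it equals $\|A\|$. For $n=0$ we have $k=1$, so this norm depends only on $N$.

*The comparison point.* Put $s=2\|a\|/L_k$ and $\xi=s\|a\|/c$. Define $u=(x,y)$ by

$$x=\xi e_k+\frac{sa_k}c\sum_{i=1}^Kp_i,\qquad y=\psi+s\sum_{i=1}^Kq_i .$$

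By (4.5), $\xi\le12B^{-2k}\le R_k$ and $s\le5B^{-2}$. Also $K\le B$, and $\psi$ lies in the blocks $i<k$ with $\|\psi\|\le2B^{-2k}$. Hence $u\in X\times Y$. Since $\xi^2\le6s^2$ and $\|\psi\|\le2s$,

$$\|u\|^2\le s^2\big(6+K(1+2B^{-3})^2+4+K\big)\le s^2(N-n+13).\tag{4.7}$$

The numbers $p_i^Tx$, $0\le i\le K$, are all equal, so $Ax=\xi A_ne_k$. The sum in $A^Ty$ telescopes, giving $A^Ty=\bar c-\zeta-\|a\|p_K$. As the output $\bar u=(\bar x,\bar y)$ is orthogonal to $p_K$,

$$G(\bar u,u)=c\xi-\sum_{i>k}(c_i+\zeta_i)\bar x'_i-\xi e_k^TA_n^T\bar y .$$

The first term is $c\xi=L_ks^2/2\ge B^{-k}/2$. The sum has absolute value at most

$$\sum_{i>k}2c_iR_i\le64B^{-k-1}\le128\,c\xi/B.$$

For the last term, Bessel's inequality in each block gives

$$\|A_n^T\bar y\|^2=\sum_t\beta_t^2(w_t^T\bar y)^2\le\sum_{i<k}L_i^2R_i^2\le(23c/B)^2.$$

Therefore

$$G(\bar u,u)\ge\frac{L_ks^2}2\Big(1-\frac{151}B\Big)\ge\frac{L_ks^2}2\cdot\frac{N-n+13}{N-n+14}.$$

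Together with (4.7) and $L_k\ge\|A\|$, this proves the theorem. $\square$

### 4.3. The number of rounds

**Theorem 4.3.** *For every integer $M\ge16$, we have $M-14\le N^*(M,1)\le M-1$. There is an absolute constant $c_0$ such that, for all such $M$ and all $\kappa\ge2^{16}$,*

$$M+\tfrac14F(\kappa)-6\log M\ \le\ N^*(M,\kappa)\ \le\ M+c_0F(\kappa)+3\ln M .$$

*The upper bound is attained by one method that uses neither $M$ nor $\kappa$. The lower bound holds for methods that know both.*

*Proof.* For the upper bound, run the search of Theorem 4.1 and then Step 2 of Algorithm 2.1. The number $N=\lceil M+3\ln M+8\rceil$ is at most $3M$, so $N-3\ln N-4\ge M$. Theorem 3.1 gives the bound, since $F(\kappa)\ge2$ absorbs the constants. The upper bound for $\kappa=1$ is Remark 3.1.

Multiplying $g$ and $A$ by the same positive number leaves $C(\bar u)/\|A\|$ unchanged. Apply Theorem 4.2 with $n=0$, scaled so that $\|A\|=\ell_0$. This gives $N^*(M,\kappa)\ge M-14$ for every $\kappa\ge1$.

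Let $T=\log\log\kappa\ge4$. Since $F(\kappa)\le T/2$ and $\log M\ge4$, the last estimate already gives the lower bound when $T\le\max\{64,\log M\}$. Otherwise take

$$n=\Big\lfloor\frac T{4\log T}\Big\rfloor-1\ge1,\qquad N=M+n-15.$$

Then $B\le400\cdot2^T$, so $\log B\le2T$ and $3\log B\le b\le T^4$. It follows that

$$\log\log B^{3J}\le(n+1)\log b\le T,$$

that is, $B^{3J}\le\kappa$. By Theorem 4.2, scaled by $\ell_0$, every method with $N$ rounds has an admissible problem on which $C(\bar u)\ge L/(M-1)$. Hence

$$N^*(M,\kappa)\ge M+n-14\ge M+\tfrac14F(\kappa)-16,$$

and $16\le6\log M$. $\square$

## 5. Conclusions

For deterministic methods and the gap criterion (1.2), an unknown norm leaves the leading constant unchanged. It adds $\Theta(\log\log\kappa/\log\log\log\kappa)$ rounds, up to a term $O(\log M)$.

Algorithm 2.1 comes close to this bound with one pair of proximal steps per round. The faster search of Section 4.1 needs many proximal evaluations and high precision, so it serves only to determine the complexity. All results are worst-case gap estimates. No numerical experiments were carried out, and the ratio of the primal and dual step sizes is kept fixed.

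Two questions remain open. We do not know whether the term $\log M$ is necessary, and the lower bound does not cover randomized methods.
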